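# On the Critical Condition Number for Containment of Adaptive Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an adaptive Metropolis algorithm satisfies Containment regardless of how its Gaussian proposal is adapted within a compact set. The answer depends on the condition number of the proposal covariance and on the corners of the target's contours. For a broad class of log-concave targets, all condition numbers are safe if and only if the target has no ridge. If it has one, as logistic regression with a flat prior does, then switching among finitely many proposals can send the chain to infinity, and Diminishing Adaptation does not imply ergodicity. We prove Containment below an explicit condition number, and show that this number is exactly critical for many targets. For a product of $d$ Laplace densities it is $(\sqrt d+1)/(\sqrt d-1)$.

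## 1 Introduction

An adaptive Metropolis algorithm, in the tradition of Haario et al. [13], changes its proposal covariance as it runs. Every kernel that it uses preserves the target, but the resulting process need not converge. Roberts and Rosenthal [19] showed that it does converge under two conditions, Diminishing Adaptation and Containment. The first is in the hands of the user. The second is a stability property, usually verified by finding one drift function for all the kernels.

For targets with lighter-than-exponential tails and regular contours, such a function comes from Jarner and Hansen [14], and much of the theory rests on it [2, 4, 12, 22]. Heavier tails have been treated when the Hessian of the log density decays [3, 4]. Other work assumes a simultaneous drift or ergodicity condition [6, 15], assumes a bound on the process [8], or stops adapting outside a compact set [9]. For exponential tails, Bai, Roberts and Rosenthal [4, Theorem 6(ii)] need an extra hypothesis, their Assumption 4, which asks that the proposals be sufficiently large. One would like to know whether these hypotheses reflect the method of proof or a real instability.

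We show that the instability is real, and we locate it. It is caused by changes in the *shape* of the proposal near a *ridge* of the target. There are three main results.

* For log-concave targets satisfying mild regularity conditions, Containment holds for every adaptation over every compact set of covariances if and only if there is no ridge (Theorem 5). Standard Bayesian posteriors lie on both sides of this line.
* With or without ridges, Containment holds for every adaptation whose condition numbers stay below $(1+\eta)/(1-\eta)$, where $\eta$ measures the sharpest corner of the distant contours (Theorem 3). There is a version without log-concavity (Theorem 6). Neither needs large proposals.
* This threshold is attained, even by algorithms whose adaptation decays at a deterministic polynomial rate (Theorem 7 and Corollary 1).

That switching between stable systems can be unstable is classical in control theory [17]. The closest MCMC precedent we know is the transient adaptive Gibbs sampler of Łatuszyński, Roberts and Rosenthal [16], which climbs a staircase. Its target has polynomial tails, as does that of Example 2 of [4]. We know of no earlier example with a log-concave target and Gaussian proposals. Our stability proof uses occupation measures, as in the method of average Lyapunov functions [5], and is related to the fluid limits of [11].

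### 1.1 Preliminaries

Let $d\ge2$, and let $\pi=e^{-U}$ be a positive continuous probability density on $\mathbb R^d$. Write $n(x)=x/|x|$. For a function $W$ write $W_x(z)=W(x+z)-W(x)$, and for a function $u$ write $\alpha_u(z)=\min\{1,e^{-u(z)}\}$. For a positive definite matrix $\gamma$, let $Z_\gamma\sim N(0,\gamma)$. The Metropolis kernel $P_\gamma$ is given by

$$P_\gamma W(x)-W(x)=\mathbb E\big[\alpha_{U_x}(Z_\gamma)\,W_x(Z_\gamma)\big].\tag{1}$$

It is Harris recurrent and converges to $\pi$ from every starting point [23].

Throughout, $\mathcal Y$ is a compact set of positive definite matrices, and $\kappa(\mathcal Y)$ is the largest condition number of its members. An *adaptive algorithm over $\mathcal Y$* is a process $(X_n,\Gamma_n)$ in $\mathbb R^d\times\mathcal Y$, adapted to a filtration $(\mathcal G_n)$, with

$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(X_n,\cdot).$$

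The following properties are required from every initial value. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|_{\rm TV}\to0$. It has *Diminishing Adaptation* if $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{\rm TV}\to0$ in probability. It satisfies *Containment* if $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability for each $\epsilon>0$, where $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P^n_\gamma(x,\cdot)-\pi\|_{\rm TV}\le\epsilon\}$.

**Theorem 1** ([19]). *An adaptive algorithm with Diminishing Adaptation and Containment is ergodic.*

In our setting every ball is a small set, uniformly over $\mathcal Y$. The drift criteria of [4] therefore take the following form.

**Theorem 2** ([4, Theorems 3 and 10]; see also [3, 19]). *Let $V\ge1$ be measurable and locally bounded, with $V(x)\to\infty$ as $|x|\to\infty$. Every adaptive algorithm over $\mathcal Y$ satisfies Containment if, for some $b<\infty$, either*

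(i) *$\pi(V)<\infty$ and $P_\gamma V\le\rho V+b$ for some $\rho<1$ and all $\gamma\in\mathcal Y$, or*

(ii) *$P_\gamma V\le V-V^{1/2}+b$ for all $\gamma\in\mathcal Y$.*

*In case* (i), *$M_\epsilon$ is bounded on $C\times\mathcal Y$ for every compact $C$.*

In case (i) we call $\mathcal Y$ *simultaneously geometrically ergodic* (S.G.E.).

**Definition 1.** The *critical condition number* $\kappa^*(\pi)$ is the supremum of those $\kappa$ for which every adaptive algorithm over every $\mathcal Y$ with $\kappa(\mathcal Y)\le\kappa$ satisfies Containment.

We put $K(\eta)=(1+\eta)/(1-\eta)$, with $K(1)=\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### 1.2 Organisation of the Paper

Section 2 gives a first example, and shows that Diminishing Adaptation does not remove an instability. Section 3 treats log-concave targets. Section 4 drops log-concavity and computes $\kappa^*$ exactly for polyhedral contours. Proofs are collected in Section 5.

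## 2 First Results About Instability

### 2.1 An Example

Call a finite set $\mathcal Y$ *unstable* if there is a Borel map $\phi:\mathbb R^d\to\mathcal Y$ such that the rule $\Gamma_n=\phi(X_n)$ gives $\liminf_n|X_n|/n>0$ almost surely, from every starting point.

**Example 1.** Let $\pi(x)=2^{-d}\exp(-|x_1|-\dots-|x_d|)$.

**Proposition 1.** *In Example 1, $\kappa^*(\pi)=(\sqrt d+1)/(\sqrt d-1)$. Every $\mathcal Y$ with $\kappa(\mathcal Y)<\kappa^*(\pi)$ is S.G.E. For every $\kappa>\kappa^*(\pi)$ there is an unstable $\mathcal Y$ with $\kappa(\mathcal Y)\le\kappa$.*

The proof is in Section 5.7. In dimension 100 the critical value is only $11/9$.

**Remark 1.** Here is the intuition for $d=2$. A small Metropolis step has mean close to $-\frac12\gamma\nabla U$. Use

$$\gamma=\sigma^2\begin{pmatrix}1&-2\\-2&5\end{pmatrix}$$

above the positive $x_1$-axis, and its mirror image below. The mean step is then about $\frac{\sigma^2}2(1,-3)$ above the axis and $\frac{\sigma^2}2(1,3)$ below it. Whenever the chain strays from the axis, it is brought back to a point further out.

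### 2.2 Instability and Diminishing Adaptation

We shall detect instability with a drift criterion of the standard kind.

**Proposition 2.** *Let $\mathcal Y$ be finite, and let $W$ be Lipschitz and unbounded above. Suppose there are $c>0$ and $\ell$ with $\max_{\gamma\in\mathcal Y}P_\gamma W(x)\ge W(x)+c$ whenever $W(x)\ge\ell$. Then $\mathcal Y$ is unstable.*

An unstable rule keeps switching, but it can be converted into one with Diminishing Adaptation.

**Proposition 3.** *Let $\mathcal Y$ be unstable, $\gamma_1\in\mathcal Y$ and $x_0\in\mathbb R^d$. There is an adaptive algorithm over $\mathcal Y$ with $\mathbb P(\Gamma_n=\gamma_1)\to1$ such that, from $X_0=x_0$,*

$$\limsup_n\|\mathcal L(X_n)-\pi\|_{\rm TV}=1.$$

*This algorithm has Diminishing Adaptation, is not ergodic, and violates Containment.*

Both propositions are proved in Section 5.2.

## 3 Containment for Log-Concave Targets

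### 3.1 Tail Profiles

Let $s(x)=U(x)-\min_{|z|\le1}U(x+z)$. This is the downward slope of $U$ at unit scale.

**Assumption 1** (Log-Concavity). $U$ is convex.

**Assumption 2** (Balanced Slopes). There is $C_0$ such that $U_x(z)\le C_0(1+s(x))$ for all $x$ and all $|z|\le1$.

**Remark 2.** Assumption 2 holds if $U$ is the sum of a Lipschitz function and a function with Lipschitz gradient, because $U_x(z)+U_x(-z)$ is then bounded for $|z|\le1$. It also allows potentials such as $\cosh|x|$. It is similar in spirit to the self-bounding conditions used for a fixed kernel by Power [18].

**Definition 2** (Tail profile). A *tail profile* is a finite function $u$ that is the locally uniform limit of $U_{x_k}$ for some sequence with $|x_k|\to\infty$. Let $D(u)$ be the set of all subgradients of $u$, at all points. Define

$$\eta(u)=\operatorname{dist}\big(0,\operatorname{conv}\{n(g):g\in D(u)\}\big),\qquad \eta(\pi)=\inf_u\eta(u),$$

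with $\eta(\pi)=1$ if there are no tail profiles.

By Lemma 3 below, $D(u)$ lies in a hyperplane that misses the origin. Hence $\eta(u)$ is well defined, and it equals 1 exactly when $u$ is linear. Geometrically, $\eta(u)$ is the cosine of the angular radius of the set of normals to the contours of $u$. A lighter-than-exponential target has no tail profiles.

### 3.2 A Sufficient Condition

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that either*

(i) *$\kappa(\mathcal Y)<K(\eta(\pi))$, or*

(ii) *the members of $\mathcal Y$ are scalar multiples of one matrix.*

*Then $\mathcal Y$ is S.G.E. For every sufficiently small $t>0$, the drift function can be chosen between two positive multiples of $\pi^{-t}$. In particular, $\kappa^*(\pi)\ge K(\eta(\pi))$.*

The proof is in Section 5.4. Part (ii) says that adapting the scale alone, within fixed bounds, is always safe.

**Remark 3.** Drift inequalities are linear in the proposal. Theorem 3 therefore extends to mixtures of the proposals $N(0,\gamma)$, $\gamma\in\mathcal Y$, of the kind used in [20]. For a single kernel, geometric ergodicity can be obtained by isoperimetry [1]. Theorem 4 will show that this does not provide a common drift function.

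The same proof covers adaptation that is slow along every path. Here drift functions are needed only locally in $\gamma$, as in [7].

**Proposition 4.** *Let Assumptions 1 and 2 hold. For every $\mathcal Y$ there is $\delta>0$ such that Containment holds whenever $\limsup_n\|\Gamma_{n+1}-\Gamma_n\|<\delta$ almost surely.*

### 3.3 Ridges

**Definition 3** (Ridge). A *ridge* of $\pi$ is a $C^1$ curve $\chi:[t_0,\infty)\to\mathbb R^d$ such that, as $t\to\infty$, $\chi'(t)$ converges to a unit vector and $U_{\chi(t)}$ converges to a tail profile that is not linear.

**Theorem 4.** *Let Assumptions 1 and 2 hold. If $\pi$ has a ridge, then some finite set $\mathcal Y$ is unstable.*

Call $\pi$ *tame* if $U$ is definable in an o-minimal expansion of the real field [10]. By Wilkie's theorem [24], this includes every $U$ given by a finite formula in real constants, arithmetic operations, powers, $\exp$, $\log$, $\max$ and absolute values.

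**Theorem 5.** *Let $\pi$ be tame and satisfy Assumptions 1 and 2. The following are equivalent.*

(a) *$\pi$ has no ridge.*

(b) *Every tail profile is linear.*

(c) *Every $\mathcal Y$ is S.G.E.*

(d) *Every adaptive algorithm over every $\mathcal Y$ satisfies Containment, that is, $\kappa^*(\pi)=\infty$.*

(e) *Every adaptive algorithm with Diminishing Adaptation, over every finite $\mathcal Y$, is ergodic.*

Theorems 4 and 5 are proved in Section 5.5.

### 3.4 Specific Targets

The following targets are tame and satisfy Assumptions 1 and 2. Potentials are given up to an additive constant.

**Example 2** (Logistic regression with a flat prior). Let $U(x)=\sum_i\log(1+e^{\langle a_i,x\rangle})$, with all $a_i\ne0$, and suppose the posterior is proper. Take a unit vector $\theta\perp a_1$. As $t\to\infty$, $U_{t\theta}(z)$ tends to an affine function plus $\sum_{i:\,a_i\perp\theta}\log(1+e^{\langle a_i,z\rangle})$. So $t\mapsto t\theta$ is a ridge, and $\kappa^*(\pi)<\infty$.

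This target is smooth, $\nabla U$ is bounded, and $\liminf\langle n(x),\nabla U(x)\rangle>0$. Together with a finite Gaussian family, it thus meets all the tail, contour and proposal hypotheses of [4, Theorem 6(ii)] except Assumption 4. By Theorem 4 and Proposition 3, that assumption cannot be removed.

In the other direction, suppose that $|a_i|\le1$ and that any $d$ of the $a_i$ are linearly independent. Put $G(x)=\sum_i\langle a_i,x\rangle^+$ and $G_0=\min_{|\theta|=1}G(\theta)$. Each $\partial G(\theta)$ lies in a ball of radius $(d-1)/2$ whose centre has norm at least $G_0$. Lemma 3(iv) gives $1-\eta(\pi)^2\le(d-1)^2/(4G_0^2)$, and hence

$$\Big(\frac{2G_0}{d-1}\Big)^2\le\kappa^*(\pi)<\infty.$$

**Example 3** (Bayesian lasso). Let $U(x)=\frac12|Ax-y|^2+\lambda\sum_i|x_i|$, with $A\ne0$ and $\lambda>0$. If $A$ is injective there are no tail profiles. Otherwise every ray in the kernel of $A$ is a ridge. Thus $\kappa^*(\pi)=\infty$ exactly when the design has full column rank.

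**Example 4.** For $U(x)=\lambda|x|$, the target of [4, Example 4], every tail profile is linear. Hence every compact $\mathcal Y$ is S.G.E., however small its members are.

## 4 The Exact Value of the Critical Condition Number

### 4.1 Strongly Decreasing Targets

Without convexity we measure the contours by the constant of [4, Assumption 2],

$$\eta_1=\liminf_{|x|\to\infty}\langle n(x),n(\nabla U(x))\rangle.$$

We assume only that $U$ is locally Lipschitz outside a compact set, and take limits over its points of differentiability.

**Theorem 6.** *Suppose that $\eta_1>0$ and $\langle x,\nabla U(x)\rangle\to\infty$ as $|x|\to\infty$. If $\kappa(\mathcal Y)<K(\eta_1)$, then every adaptive algorithm over $\mathcal Y$ satisfies Containment.*

The proof is in Section 5.6. The theorem covers both the exponential and the hyperbolic tails of [4], with no condition on second derivatives.

### 4.2 Polyhedral Contours

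Let $p_1,\dots,p_J$ be the vertices of a polytope with the origin in its interior. Put

$$G(x)=\max_j\langle p_j,x\rangle,\qquad\eta^*=\min_{|e|=1}\max_j\langle n(p_j),e\rangle\in(0,1).$$

**Theorem 7.** *Let $\pi\propto\exp(-G^m)$ and $\kappa>K(\eta^*)$.*

(i) *If $m=1$, there is an unstable $\mathcal Y$ with $\kappa(\mathcal Y)\le\kappa$.*

(ii) *Let $\frac12<m<1$ and $0<b<m(1-m)/2$. There is an adaptive algorithm satisfying*

$$I\preceq\Gamma_n\preceq\kappa I,\qquad\|\Gamma_{n+1}-\Gamma_n\|\le Cn^{-b}$$

*on every path, such that from a suitable starting point $\mathbb P(|X_n|\to\infty)\ge\frac12$.*

**Corollary 1.** *Let $\pi\propto\exp(-G^m)$.*

(i) *If $m=1$, and either $d=2$ or all $|p_j|$ are equal, then $\eta(\pi)=\eta^*$ and $\kappa^*(\pi)=K(\eta(\pi))$.*

(ii) *If $\frac12<m\le1$ and all $|p_j|$ are equal, then $\eta_1=\eta^*$ and $\kappa^*(\pi)=K(\eta_1)$.*

The proofs are in Section 5.7.

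**Remark 4.** Taking the $p_j$ to be a fine net of $\{p:|p|=1,\ \langle p,e\rangle\le\eta\}$, for a unit vector $e$, makes $\eta^*$ arbitrarily close to any $\eta\in(0,1)$. So the function $K$ in Theorems 3 and 6 is optimal in every dimension. Theorem 7(ii) also shows that Proposition 4 fails for tails slightly heavier than exponential.

**Remark 5.** We do not decide the case $\kappa(\mathcal Y)=\kappa^*(\pi)$. For smooth ridges, such as those of Example 2, we prove only that $K(\eta(\pi))\le\kappa^*(\pi)<\infty$. The unstable rules are constructed for the purpose, and we do not claim that the empirical covariance rule of [13] is one of them.

## 5 Proofs of the Results

### 5.1 Two Elementary Lemmas

The first lemma is a form of Wielandt's inequality.

**Lemma 1.** *For unit vectors $e,g$,*

$$\min_{I\preceq\gamma\preceq\kappa I}\langle\gamma e,g\rangle=\tfrac12\big[(\kappa+1)\langle e,g\rangle-(\kappa-1)\big].$$

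*This is positive if $\langle e,g\rangle\ge\eta$ and $\kappa<K(\eta)$. It is negative if $\langle e,g\rangle\le\eta$ and $\kappa>K(\eta)$.*

*Proof.* Write $\gamma=\frac{\kappa+1}2I+\frac{\kappa-1}2A$, with $A$ symmetric and $\|A\|\le1$. Then $\langle Ae,g\rangle\ge-1$. Equality holds for a symmetric orthogonal $A$ with $Ae=-g$. □

The mean accepted step in the potential $u$ is $F(u,\gamma)=\mathbb E[\alpha_u(Z_\gamma)Z_\gamma]$.

**Lemma 2.** *Let $e\ne0$, $h=\gamma e/\langle e,\gamma e\rangle$, $\xi=\langle e,Z_\gamma\rangle$ and $Z'=Z_\gamma-\xi h$. Then*

$$\langle e,F(u,\gamma)\rangle=-\mathbb E\Big[\xi^+\big(\alpha_u(Z'-\xi h)-\alpha_u(Z'+\xi h)\big)\Big].\tag{2}$$

*This is negative if $u$ is continuous, $u(0)=0$, and $u$ is strictly increasing along every line with direction $\gamma e$.*

*Proof.* The Gaussian variables $\xi$ and $Z'$ are uncorrelated, hence independent, and $\xi$ is symmetric. This gives (2). Under the stated conditions the bracket is nonnegative. It is positive when $Z_\gamma$ lies in the open set $\{z:u(z)>0,\ \langle e,z\rangle>0\}$, which contains $h$. □

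### 5.2 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* On $E=\{W\ge\ell\}$ let $\phi(x)$ be the first maximiser of $P_\gamma W(x)$. Off $E$ use one fixed kernel. Since $W$ is Lipschitz and the proposals are Gaussian, a second-order expansion gives $t>0$ and $\rho<1$ with

$$P_{\phi(x)}e^{-tW}(x)\le\rho\, e^{-tW(x)},\qquad x\in E.$$

By optional stopping, the chain started in $E$ leaves $E$ with probability at most $\rho$. From outside it enters $E$ almost surely, by Harris recurrence of the fixed kernel. So it eventually stays in $E$. The strong law for martingales gives $\liminf W(X_n)/n\ge c$, and the result follows because $W$ is Lipschitz. □

*Proof of Proposition 3.* Let $\phi$ be the unstable rule and $B=\max_{\gamma\in\mathcal Y}\mathbb E|Z_\gamma|$. We build the algorithm in stages $k=1,2,\dots$ of deterministic length.

Stage $k$ first applies $P_{\gamma_1}$ until the law of the state, for the start $x_0$, is within $1/k$ of $\pi$. This is followed by $k$ consecutive windows of lengths $L_1,\dots,L_k$. Choose the lengths in the order $L_k,L_{k-1},\dots,L_1$, so that $L_i$ steps of the rule $\phi$, started from $\pi$, give

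$$|X|\ge k+kB(L_{i+1}+\dots+L_k)$$

with probability at least $1-1/k$. Select one window uniformly at random, independently of the past. Use $\phi$ in that window and $\gamma_1$ in the others.

Throughout stage $k$ we have $\mathbb P(\Gamma_n\ne\gamma_1)\le1/k$, so Diminishing Adaptation holds. Given that window $i$ is selected, the state at its beginning has a law within $1/k$ of $\pi$. By Markov's inequality, the distance travelled in the later windows exceeds $kB(L_{i+1}+\dots+L_k)$ with probability at most $1/k$. Hence $\mathbb P(|X_n|\ge k)\ge1-3/k$ at the end of stage $k$. Containment fails by Theorem 1. □

### 5.3 Properties of Tail Profiles

In Sections 5.3–5.5, Assumptions 1 and 2 are in force, and convergence of convex functions is locally uniform. We use the standard fact that a locally bounded family of convex functions is locally equi-Lipschitz, hence precompact [21, Section 10].

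**Lemma 3.** (i) *Both $1+s(x+z)$ and $|U_x(z)|$ are at most $Ce^{C|z|}(1+s(x))$.*

(ii) *If $|x_k|\to\infty$, then along a subsequence either $U_{x_k}$ converges to a tail profile, or $s(x_k)\to\infty$ and $U_{x_k}/s(x_k)$ converges to a convex function whose minimum on the unit ball is $-1$.*

(iii) *If $|x_k|\to\infty$, $U_{x_k}\to u$ and $n(x_k)\to\theta$, then there is $a>0$ such that*

$$u(z+t\theta)=u(z)+at\qquad\text{for all }z\in\mathbb R^d,\ t\in\mathbb R.$$

*Consequently $\langle g,\theta\rangle=a$ for all $g\in D(u)$.*

(iv) *If, in addition, $U-G$ is bounded for a positively homogeneous convex $G$, then $D(u)\subset\partial G(\theta)$.*

*Proof.* (i) For $|z|\le\frac12$ and $|w|\le1$, convexity gives

$$U(x+z)-U(x+z+w)\le2\big[U_x(z-w/2)-U_x(z)\big]\le2(C_0+1)(1+s(x)).$$

So $1+s(x+z)\le(2C_0+3)(1+s(x))$. Iterate along a segment and add up the increments of $U$. Part (ii) follows from (i).

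(iii) Put $a_k=(U(x_k)-U(0))/|x_k|$. Convexity gives $a_k\le s(x_k)$, which is bounded. Also $\liminf a_k>0$, since an integrable log-concave function decays exponentially. Pass to a subsequence with $a_k\to a>0$.

From $U(t\,n(x_k))\le U(0)+ta_k$ we get $U(t\theta)\le U(0)+at$ for all $t>0$. The asymptotic slope of a convex function does not depend on the base point [21, Theorem 8.5]. Hence $U_x(t\theta)\le at$ for all $x$, and so $u(z+t\theta)\le u(z)+at$. Conversely, for $y_k=x_k+z$ and $t>0$, convexity gives

$$U(y_k)-U(y_k-t\,n(y_k))\ge t\,\frac{U(y_k)-U(0)}{|y_k|}\longrightarrow at.$$

Thus $u(z)-u(z-t\theta)\ge at$.

(iv) Now $a=G(\theta)$, and the same fact about asymptotic slopes gives $U_x\le G$ for all $x$. So each $g\in D(u)$ satisfies $\langle g,\cdot\rangle\le G$, with equality at $\theta$. □

Let $\mathcal C$ be the closure of $\{U_x:x\in\mathbb R^d\}$, which is a Polish space. For $u\in\mathcal C$ put $s(u)=-\min_{|z|\le1}u(z)$ and $\tau_zu=u(z+\cdot)-u(z)$. By Lemma 3(i), the sets $\mathcal C_M=\{u:s(u)\le M\}$ are compact. The set $\mathcal U$ of tail profiles is the intersection over $r$ of the closures of $\{U_x:|x|\ge r\}$. Both $\mathcal C$ and $\mathcal U$ are invariant under the shifts $\tau_z$.

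### 5.4 Proofs of Theorem 3 and Proposition 4

Each hypothesis of Theorem 3 implies the following property.

**(P)** For every $u\in\mathcal U$ there is a vector $e$ in the closed convex cone generated by $D(u)$ such that $\inf\{\langle\gamma e,g\rangle:\gamma\in\mathcal Y,\ g\in D(u)\}>0$.

Under (i), let $e$ be the point of least norm in the closed convex hull of $\{n(g):g\in D(u)\}$. Then $\langle n(e),n(g)\rangle\ge|e|\ge\eta(\pi)>0$. Since $|g|\ge a$, Lemma 1 gives (P).

Under (ii), fix $\gamma_0\in\mathcal Y$ and let $e$ minimise $\langle\gamma_0e,e\rangle$ over the closed convex hull of $D(u)$. Then $e\ne0$ by Lemma 3(iii), and $\langle\gamma_0e,g\rangle\ge\langle\gamma_0e,e\rangle$ on $D(u)$. This again gives (P).

By Lemma 2, property (P) makes the chain drift in a direction that depends on the profile. The main step converts this into a decrease of $U$. Put

$$S_N=\sum_{k<N}\max\{U(X_{k+1})-U(X_k),-N\}.$$

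**Lemma 4.** *If* (P) *holds, there is $N$ such that $\mathbb ES_N\le-1$ for every adaptive algorithm over $\mathcal Y$ started at a point with $|x|\ge N^2$.*

*Proof.* Suppose not. For each $N$ take an algorithm with $|X_0|\ge N^2$ and $\mathbb ES_N>-1$. Let $\mu_N$ be the average over $k<N$ of the laws of $(U_{X_k},\Gamma_k)$ on $\mathcal C\times\mathcal Y$.

*Step 1: a limiting measure.* The functions

$$f_M(u,\gamma)=\mathbb E\big[\alpha_u(Z_\gamma)\max\{u(Z_\gamma),-M\}\big]$$

are bounded and continuous, and they decrease with $M$. We have $\mu_N(f_N)>-1/N$.

Note that $\alpha_uu^+\le1$. If $s(u)\ge1$, then by Lemma 3(i) $u$ is $Cs(u)$-Lipschitz on $\{|z|\le2\}$. It is therefore at most $-s(u)/2$ on a ball of fixed radius in that set. It follows that, for all $u$ and $\gamma$,

$$f_M(u,\gamma)\le2-c\min\{s(u),M\}.$$

Hence $\mu_N(\min\{s,N\})\le3/c$, and $(\mu_N)$ is tight. Let $\mu$ be a limit point. Then $\mu(f_M)\ge0$ for every $M$. Since $\mathbb E|X_k-X_0|\le CN$ for $k\le N$, while $|X_0|\ge N^2$, the measure $\mu$ is carried by $\mathcal U\times\mathcal Y$.

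For bounded continuous $\varphi$ on $\mathcal C$, the function

$$Q\varphi(u,\gamma)=\mathbb E\big[\alpha_u(Z_\gamma)\varphi(\tau_{Z_\gamma}u)+(1-\alpha_u(Z_\gamma))\varphi(u)\big]$$

is bounded and continuous. Telescoping gives $|\mu_N(Q\varphi)-\mu_N(\varphi)|\le2\|\varphi\|_\infty/N$. Therefore $\mu(Q\varphi)=\mu(\varphi)$.

*Step 2: a stationary process.* Given $u_k$, draw $\Gamma_k$ from the conditional law of $\gamma$ under $\mu$. Let $\Delta_k$ be the displacement of one Metropolis step from 0, with potential $u_k$ and covariance $\Gamma_k$. Set $u_{k+1}=\tau_{\Delta_k}u_k$. By Step 1 this chain has a stationary version, indexed by $k\in\mathbb Z$, with $(u_k,\Gamma_k)\sim\mu$.

Define $Y_0=0$ and $Y_{k+1}-Y_k=\Delta_k$ for $k\in\mathbb Z$. Then

$$u_k=\tau_{Y_k}u_0,\qquad u_0(Y_{k+1})-u_0(Y_k)=u_k(\Delta_k).$$

We have $\mathbb E\,u_0(\Delta_0)^+\le1$ and $\mu(f_M)\ge0$ for all $M$. So $u_0(\Delta_0)$ is integrable, with nonnegative mean. Forward and backward ergodic averages have the same limit. Hence there are random variables $v,\lambda$, with $\mathbb E\lambda\ge0$, such that almost surely

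$$\frac{Y_n}n\to v,\qquad\frac{u_0(Y_n)}n\to\lambda\qquad\text{both as }n\to+\infty\text{ and as }n\to-\infty.\tag{3}$$

The strong law for martingales also gives

$$v=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}F(u_k,\Gamma_k).\tag{4}$$

By the ergodic theorem again, almost surely there is an integer $M$ for which $\{k\ge0:u_k\in\mathcal C_M\}$ has positive density. Fix a realisation with all these properties, with $u_0\in\mathcal U$ and with $\lambda\ge0$. Let $e$ be the vector given by (P) for $u_0$.

*Step 3: the contradiction.* Let $g\in D(u_0)$. Then $u_0(Y_n)\ge\langle g,Y_n\rangle-C$ for all $n$. Divide by $n<0$ and let $n\to-\infty$. By (3), $\lambda\le\langle g,v\rangle$. So $\langle g,v\rangle\ge0$ on $D(u_0)$, and therefore

$$\langle e,v\rangle\ge0.$$

On the other hand, (P) gives $c>0$ such that every pair $(u,\gamma)=(u_k,\Gamma_k)$ satisfies

$$u(z+t\gamma e)\ge u(z)+ct\qquad\text{for all }z\text{ and all }t\ge0.$$

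By Lemma 2, the continuous function $\langle e,F\rangle$ is negative at every pair with this property. Those pairs that lie in $\mathcal C_M\times\mathcal Y$ form a compact set, on which it is bounded away from zero. By (4), $\langle e,v\rangle<0$, a contradiction. □

**Lemma 5.** *Suppose that, for some $N$, $\mathbb ES_N\le-\frac12$ for every adaptive algorithm over $\mathcal Y$ started at a point with $|x|\ge N^2$. Then $\mathcal Y$ is S.G.E., with drift functions as in Theorem 3.*

*Proof.* Since $\alpha_ue^u\le1$, we have $\mathbb Ee^{S_N}\le2^N$. Also $S_N\ge-N^2$. For $0<t\le\frac12$ and $|X_0|\ge N^2$, a second-order expansion thus gives $\mathbb Ee^{tS_N}\le1-t/2+Ct^2$, with $C$ depending only on $N$.

Let $t$ be small, and let $V_0\ge1$ be a multiple of $e^{tU}$. We have $U(X_N)-U(X_0)\le S_N$ and $P_\gamma V_0\le2V_0$. So there are $\rho\in(0,1)$ and $b$ such that

$$\mathbb EV_0(X_N)\le\rho^NV_0(x)+b\tag{5}$$

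for every algorithm and every starting point $x$.

Define $V_{k+1}=\sup_{\gamma\in\mathcal Y}P_\gamma V_k$, so that $V_k\le2^kV_0$. For each $x$, the function $\alpha_{U_x}V_k(x+\cdot)$ is bounded. Hence $P_\gamma V_k(x)$ is continuous in $\gamma$, and the supremum may be taken over a countable dense set. Thus $V_k$ is measurable, and near-maximisers can be chosen measurably. Applying (5) to these choices gives $V_N\le\rho^NV_0+b$.

The function $V=\sum_{k<N}\rho^{-k}V_k$ now satisfies

$$V_0\le V\le CV_0,\qquad P_\gamma V\le\rho V+\rho^{1-N}b.$$

Finally, $\pi(V)<\infty$ because $U$ grows at least linearly. □

Theorem 3 follows from Lemmas 4 and 5.

*Proof of Proposition 4.* Fix $\gamma_0\in\mathcal Y$ and apply Lemma 4 to $\{\gamma_0\}$. For algorithms over a sufficiently small closed ball about $\gamma_0$, the law of $(X_0,\dots,X_N)$ is uniformly close in total variation to its law under $P_{\gamma_0}$. The second moment of $S_N$ is bounded in terms of $N$ alone. So Lemma 5 applies to such a ball.

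Take finitely many of these balls, so that the concentric balls of half the radius cover $\mathcal Y$. Use a common $t$. All their drift functions then lie between $V_0$ and $CV_0$. Hence there is an integer $L$ such that

$$\mathbb E[V_0(X_{n+L})\mid\mathcal G_n]\le\tfrac12V_0(X_n)+C$$

whenever $\Gamma_n,\dots,\Gamma_{n+L-1}$ are confined to one ball, determined at time $n$. For small $\delta$, this is ensured if all increments of $\Gamma$ after time $n$ are at most $\delta$.

Now freeze $\Gamma$ just before its first increment larger than $\delta$ after time $n_0$. The modified algorithm has $\sup_n\mathbb EV_0(X_n)<\infty$. It agrees with the original one with probability tending to 1 as $n_0\to\infty$. So $(X_n)$ is bounded in probability. Containment follows from the last assertion of Theorem 2, applied to each ball. □

### 5.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We construct a function $W$ for Proposition 2. Near the ridge it is the profile minus a small penalty for leaving the ridge. Far from the ridge it rewards a return.

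*Step 1: coordinates.* Let $\chi'(t)\to\theta$ and $U_{\chi(t)}\to u$. By Lemma 3(iii), $u(z+t\theta)=u(z)+at$. Thus $u$ is not affine on $H=\theta^\perp$. After translating $\chi$, we may assume that

$$u(w)+u(-w)>0\qquad\text{for some }w\in H.$$

Reparametrise $\chi$ for large $t$, and extend it to $\mathbb R$, so that $\langle\chi(t),\theta\rangle=t$ and $\chi'$ is bounded. Every point can be written uniquely as $x=\chi(t)+y$ with $y\in H$, and the map $x\mapsto(t,y)$ is Lipschitz.

The subgradients of $U$ at $\chi(t)$ are bounded for large $t$. So there is $S$ such that

$$U_{\chi(t)}(z)\ge-S|z|\quad\text{for large }t,\qquad u(z)\ge-S|z|.\tag{6}$$

Put $B=(S+1)/a$.

*Step 2: the function $W$.* For $\epsilon>0$ let $\Psi(r)=-8\log(1-\epsilon r)$ when $0\le r<1/\epsilon$, and $\Psi(r)=\infty$ otherwise. Then $\Psi''=(\Psi')^2/8$. Define

$$f(y)=\max\big\{u(y)-\Psi(|y|),\ -(S+2)|y|-1\big\},\qquad W(x)=at+f(y).$$

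The first term is the larger one only within a compact subset of $\{|y|<1/\epsilon\}$. Hence $f$ and $W$ are Lipschitz, and $f(y)\le C-(S+2)|y|$. Also $f(0)=0$.

We now fix $\epsilon$. Take $g\in\partial u(0)$ and put $v_0=w-a^{-1}\langle g,w\rangle\theta$. Then $\langle g,v_0\rangle=0$, so $u(rv_0)\ge0$ for all real $r$. Moreover $u(v_0)+u(-v_0)>0$. For $\xi\sim N(0,1)$ it follows that $\mathbb E[\alpha_u(\xi v_0)u(\xi v_0)]>0$. As $\epsilon\downarrow0$, $f$ increases to $u$ on $H$, by (6). So we can choose $\epsilon$ with

$$\mathbb E\Big[\alpha_u(\xi v_0)\big(a\xi\langle v_0,\theta\rangle+f(\xi w)\big)\Big]>0.\tag{7}$$

*Step 3: passage to a limit.* Let $\gamma_1,\gamma_2,\dots$ be dense among the positive definite matrices. By Proposition 2, it suffices to find $k$ with $\max_{j\le k}P_{\gamma_j}W\ge W+1/k$ on $\{W\ge k\}$. Suppose instead that this fails, for every $k$, at a point $x_k=\chi(t_k)+y_k$. Then

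$$at_k-(S+2)|y_k|\to\infty.\tag{8}$$

Pass to a subsequence along which $W_{x_k}$ converges to a Lipschitz function $\omega$, and one of the alternatives of Lemma 3(ii) holds. If $U_{x_k}\to\bar u$, put $\alpha=\alpha_{\bar u}$. If $s(x_k)\to\infty$ and $U_{x_k}/s(x_k)\to\tilde u$, put $\alpha=\mathbb I\{\tilde u<0\}$. In the latter case $\{\tilde u=0\}$ is a null set, because $\tilde u$ is convex and takes negative values. In both cases (1) and dominated convergence give

$$\mathbb E[\alpha(Z_\gamma)\omega(Z_\gamma)]\le0$$

for each $\gamma=\gamma_j$, and hence for every positive definite $\gamma$. Taking $\gamma=vv^\top+\rho I$ and letting $\rho\downarrow0$, we obtain

$$\mathbb E[\alpha(\xi v)\,\omega(\xi v)]\le0\tag{9}$$

for every $v$ such that $\alpha$ is continuous at $rv$ for almost every real $r$. We shall contradict (9). Passing to a further subsequence, we may assume that $y_k$ converges or that $|y_k|\to\infty$.

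*Step 4: the case $y_k\to y$.* Since $t_k\to\infty$ and $\chi'\to\theta$, we have

$$\bar u=\tau_yu,\qquad\omega(z)=a\langle z,\theta\rangle+f(y+z_H)-f(y),$$

where $z_H$ is the projection of $z$ on $H$. If $y=0$, then (7) contradicts (9).

Let $y\ne0$. We claim that there are a vector $v$ and numbers $b_1,b_3>0$ and $b_2\ge0$, with $b_1b_3>b_2$, such that $r\mapsto\bar u(rv)$ has right derivative $-b_3$ at 0 and

$$\omega(rv)\ge b_1r-\tfrac12b_2r^2+o(r^2)\qquad\text{as }r\to0\text{ from either side}.\tag{10}$$

Suppose first that $f(y)=u(y)-\Psi(|y|)$. Take $v=-n(y)+\lambda\theta$. Since $a>0$, we can choose $\lambda$ so that $b_3=\Psi'(|y|)/2$. By convexity, $\bar u(rv)\ge-b_3r$ for all real $r$. So, for small $|r|$,

$$\omega(rv)\ge-b_3r+\Psi(|y|)-\Psi(|y|-r).$$

This gives (10) with $b_1=b_3$ and $b_2=\Psi''(|y|)=b_1b_3/2$.

Suppose instead that $f(y)=-(S+2)|y|-1$. Take $v=-n(y)-B\theta$. Then (10) holds with $b_1=S+2-aB=1$ and $b_2=0$. By convexity and (6), the right derivative of $\bar u(rv)$ is at most $-u(y)/|y|-aB\le-1$. This proves the claim.

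For small $r>0$ we now have $\alpha(rv)=1$ and $\alpha(-rv)\le e^{-b_3r}$. Therefore

$$\alpha(rv)\omega(rv)+\alpha(-rv)\omega(-rv)\ge(b_1b_3-b_2)r^2+o(r^2).$$

As $\omega$ is Lipschitz, it follows that $\mathbb E[\alpha(\sigma\xi v)\omega(\sigma\xi v)]>0$ for small $\sigma>0$. This contradicts (9).

*Step 5: the case $|y_k|\to\infty$.* We may assume that $n(y_k)\to\hat y$. Then $\omega(z)=\langle a\theta-(S+2)\hat y,z\rangle$. Put $v=-\hat y-B\theta$, so that $\omega(v)=1$.

Consider the ridge point $x_k'=\chi(t_k-B|y_k|)$. By (8), its parameter tends to infinity. Hence $(x_k'-x_k)/|y_k|\to v$. Since $U(\chi(t+1))-U(\chi(t))\to a$, we get from (6)

$$U(x_k')=U(\chi(t_k))-(S+1+o(1))|y_k|\le U(x_k)-(1+o(1))|y_k|.$$

By convexity, for every fixed $r>0$,

$$U_{x_k}\big(r(x_k'-x_k)/|y_k|\big)\le-(1+o(1))\,r.\tag{11}$$

If $U_{x_k}\to\bar u$, then (11) gives $\bar u(rv)\le-r$ for $r>0$, and hence $\bar u(-rv)\ge r$. So the left side of (9) is at least $\mathbb E[\xi^+(1-e^{-\xi})]>0$.

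In the other alternative, (11) gives $\tilde u(v)\le0$. Take $z_0$ with $\tilde u(z_0)=-1$. Put $v'=(1-\rho)v+\rho z_0$, with $\rho>0$ so small that $\omega(v')>0$. Then $\tilde u(v')<0$. By convexity, $\tilde u(rv')$ is positive for $r<0$, negative for $0<r\le1$, and zero for at most two values of $r$. Thus (9) applies to $v'$, and its left side is positive. This final contradiction proves the theorem. □

*Proof of Theorem 5.* Theorem 3 gives (b)⇒(c), Theorem 2 gives (c)⇒(d), and Theorem 1 gives (d)⇒(e). Theorem 4 and Proposition 3 give (e)⇒(a).

For (a)⇒(b), suppose that some tail profile is not linear. It has a positive second difference somewhere. So there are $M$, $w$ and $c>0$ for which the definable set

$$E=\{x:s(x)\le M,\ U_x(w)+U_x(-w)\ge c\}$$

is unbounded. We use three standard facts [10, Chapters 3, 6 and 7]. A definable subset of $\mathbb R$ that is unbounded above contains a half-line. A definable family of nonempty sets has a definable selection. A definable function of one real variable is eventually $C^1$ and monotone.

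These facts give a definable $C^1$ curve $\chi(t)\in E$ with $|\chi(t)|=t$, for large $t$. The coordinates of $\chi'$ have limits in $[-\infty,\infty]$. By l'Hôpital's rule, $\lim\chi'(t)=\lim\chi(t)/t$, which is a unit vector. For each $z$, the definable function $t\mapsto U_{\chi(t)}(z)$ is bounded by Lemma 3(i), so it converges. The limit is a tail profile $u$ with $u(w)+u(-w)\ge c$. Thus $\chi$ is a ridge. □

### 5.6 Proof of Theorem 6

Let $|x|$ be large, and apply (2) with $u=U_x$ and $e=n(x)$. Let $\mathcal B$ be the ball of radius $|x|^{1/2}$ about $x$. Put $\epsilon(x)=\min\{1,\operatorname{ess\,inf}_{\mathcal B}|\nabla U|\}$. By hypothesis, $|x|\epsilon(x)\to\infty$.

Choose $\eta<\eta_1$ with $\kappa(\mathcal Y)<K(\eta)$. For large $|x|$ we have $\langle e,n(\nabla U)\rangle\ge\eta$ almost everywhere in $\mathcal B$. By Lemma 1 there is $c_1>0$, independent of $x$ and $\gamma$, with

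$$\langle h,\nabla U\rangle\ge2c_1|\nabla U|\qquad\text{almost everywhere in }\mathcal B.$$

Since $U$ is locally Lipschitz, it is nondecreasing along every segment in $\mathcal B$ with direction $h$. So the bracket in (2) is nonnegative unless $|Z'|+|\xi h|>|x|^{1/2}$. That event contributes $o(1/|x|)$.

Now consider the event $\{1\le\xi\le2,\ |Z'|\le c_1\}$, whose probability is bounded below. On it, $\langle\xi h\pm Z',\nabla U\rangle\ge c_1\epsilon(x)$ almost everywhere in $\mathcal B$. Hence

$$U_x(Z'+\xi h)\ge c_1\epsilon(x),\qquad U_x(Z'-\xi h)\le0.$$

It follows that $\langle n(x),F(U_x,\gamma)\rangle\le-c\,\epsilon(x)$ for large $|x|$, uniformly in $\gamma$.

Take $V(x)=1+|x|^4$. Then $V_x(z)\le4|x|^2\langle x,z\rangle+C(|x|^2|z|^2+|z|^4)$. So, for large $|x|$,

$$P_\gamma V(x)-V(x)\le-|x|^2\big(4c|x|\epsilon(x)-C\big)\le-V(x)^{1/2}.$$

Theorem 2(ii) applies. □

### 5.7 Proofs of Theorem 7, Corollary 1 and Proposition 1

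Let $e$ attain the minimum defining $\eta^*$, and let $\kappa>K(\eta^*)$. By Lemma 1 there are matrices $\gamma_j$ with $I\preceq\gamma_j\preceq\kappa I$ and $\langle\gamma_jp_j,e\rangle<0$. Put $\bar p=\max_j|p_j|$, and let $j(x)$ be the first index attaining $G(x)$. For $w,\delta>0$ define

$$G^w(x)=w\log\sum_je^{\langle p_j,x\rangle/w},\qquad W^w(x)=\langle e,x\rangle+\delta G^w(x).$$

The function $G^w$ is convex, $\bar p$-Lipschitz and nondecreasing in $w$. It satisfies $G\le G^w\le G+w\log J$.

**Lemma 6.** *There are $\delta,\epsilon,c>0$ and $w_*\ge1$ with the following property. Let $w\ge w_*$ and $0<\beta\le\epsilon/w$. Suppose that*

$$|U_x(z)-\beta G_x(z)|\le\epsilon\beta|z|^2\qquad\text{for all }z.\tag{12}$$

*Let $\gamma$ be a convex combination of those $\gamma_j$ for which $\langle p_j,x\rangle\ge G(x)-w$. Then $P_\gamma W^w(x)\ge W^w(x)+c\beta$.*

*Proof.* Assume $\delta,\epsilon\le1$, and write $\alpha=\alpha_{U_x}$ and $Z=Z_\gamma$. By (1), the drift equals

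$$\delta\,\mathbb E\big[G^w_x(Z)-\langle\nabla G^w(x),Z\rangle\big]-\mathbb E\big[(1-\alpha(Z))W^w_x(Z)\big].\tag{13}$$

The first integrand is nonnegative. The second expectation is at most $C\beta$ in absolute value.

Suppose first that only one index $j$ satisfies $\langle p_j,x\rangle\ge G(x)-w$. Then $\gamma=\gamma_j$. Also $G_x(z)=\langle p_j,z\rangle$ for $|z|\le w/(2\bar p)$, so $|G_x(z)-\langle p_j,z\rangle|\le C|z|^2/w$ for all $z$. Using $|1-\alpha-U_x^+|\le U_x^2/2$ and (12), we get

$$\mathbb E\Big[|Z|\,\big|1-\alpha(Z)-\beta\langle p_j,Z\rangle^+\big|\Big]\le C\beta(\epsilon+1/w).$$

By symmetry, $\mathbb E[\langle p_j,Z\rangle^+\langle e,Z\rangle]=\frac12\langle\gamma_jp_j,e\rangle$. So (13) is at least

$$\beta\Big[-\tfrac12\langle\gamma_jp_j,e\rangle-C(\delta+\epsilon+1/w)\Big].$$

This is at least $c\beta$ once $\delta$, $\epsilon$ and $1/w_*$ are small. Fix $\delta$ and $w_*$ accordingly.

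Suppose now that two indices $i\ne j$ qualify. The Hessian of $G^w$ at $y$ is $1/w$ times the covariance matrix of the vectors $p_k$, under weights proportional to $e^{\langle p_k,y\rangle/w}$. For $|y-x|\le1$, the weights of $i$ and $j$ are bounded below. So the Hessian there is at least $(c/w)(p_i-p_j)(p_i-p_j)^\top$. Hence (13) is at least $c\delta/w-C\beta$. After decreasing $\epsilon$, this exceeds $\beta$. □

*Proof of Theorem 7.* (i) Use the rule $\Gamma_n=\sigma^2\gamma_{j(X_n)}$ with $\sigma=\epsilon/w_*$. The process $X_n/\sigma$ is the adaptive algorithm with potential $\sigma G$ and covariances $\gamma_{j(x)}$. Lemma 6 applies to it at every point, with $w=w_*$ and $\beta=\sigma$. Proposition 2 completes the proof.

(ii) Let $\Gamma_n$ be the average of $\gamma_{j(X_k)}$ over the last $\lceil(n+1)^b\rceil$ times $k\le n$. The stated bounds on $\Gamma_n$ are immediate. Start from $X_0=Re$, with $R$ to be chosen.

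For $t\ge-1$ we have $|(1+t)^m-1-mt|\le t^2$. So (12) holds for large $|x|$, with $\beta(x)=mG(x)^{m-1}$. Fix $m'\in(\frac12,m)$. For a constant $B$, put $w_n=w_*+2\bar pB(n+1)^{2b}$ and

$$M_n=\sum_{k<n}\big[W^{w_k}(X_{k+1})-P_{\Gamma_k}W^{w_k}(X_k)\big].$$

The increments of this martingale have second moments bounded independently of $B$ and $R$. Also $|X_n-X_{n-1}|\le\sqrt\kappa\,|\zeta_n|$, with $\zeta_n$ independent standard Gaussian vectors. By Doob's inequality on dyadic blocks, we can therefore choose $B$, independently of $R$, so that with probability at least $\frac12$

$$|X_n-X_{n-1}|\le Bn^b,\qquad|X_n|\le R+Bn,\qquad|M_n|\le Bn^{m'}\qquad\text{for all }n\ge1.$$

Work on this event. For $k$ in the averaging window at time $n$,

$$G(X_n)-\langle p_{j(X_k)},X_n\rangle\le2\bar p\,|X_n-X_k|\le w_n.$$

Thus $\Gamma_n$ is always a convex combination of the kind required in Lemma 6.

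We show by induction that the other hypotheses of that lemma hold at every time. If they hold at all times before $n$, then

$$W^{w_n}(X_n)\ge R-Bn^{m'}+cn(R+Bn)^{m-1}\ge R/2+c'n^m.$$

The last inequality holds for all $n$ when $R$ is large, as one sees by treating $n\le R$ and $n>R$ separately. Since $W^{w_n}(x)\le C(|x|+w_n)$ and $2b<m$, it follows that

$$|X_n|\ge c''(R+n^m).$$

The constants do not depend on $n$ or $R$. For large $R$, this gives (12) at $X_n$, and also

$$\beta(X_n)w_n\le C(R+n^m)^{m-1}(n+1)^{2b}\le\epsilon,$$

because $2b<m(1-m)$. This closes the induction, and shows that $|X_n|\to\infty$ on the event. □

*Proof of Corollary 1.* Theorem 7, Proposition 3 and Theorem 1 give $\kappa^*(\pi)\le K(\eta^*)$.

If all $|p_j|$ are equal, then $\langle n(x),n(\nabla U(x))\rangle=\max_j\langle n(x),n(p_j)\rangle$ at points of differentiability. So $\eta_1=\eta^*$. Also $\langle x,\nabla U(x)\rangle=mG(x)^m\to\infty$. Theorem 6 now gives (ii).

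For (i), by Theorem 3 it suffices to show that $\eta(\pi)\ge\eta^*$. By Lemma 3(iv), each $D(u)$ lies in the convex hull of the vertices that attain $G(\theta)$, for some unit vector $\theta$. If all $|p_j|$ are equal, put $e'=\theta$. If $d=2$, there is one such vertex or there are two adjacent ones, and we let $e'$ be the unit vector bisecting their directions. In either case, each of these vertices satisfies

$$\langle n(p_j),e'\rangle=\max_i\langle n(p_i),e'\rangle\ge\eta^*.$$

The cone $\{g:\langle g,e'\rangle\ge\eta^*|g|\}$ is convex, so it contains $D(u)$. Hence $\eta(u)\ge\eta^*$. □

*Proof of Proposition 1.* Here the $p_j$ are the $2^d$ vectors of signs. They have equal length, and

$$\eta^*=\min_{|e|=1}d^{-1/2}\sum_i|e_i|=d^{-1/2}.$$

Apply Corollary 1(i), Theorem 3 and Theorem 7(i). □

## References

[1] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34:4022–4071, 2024.

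[2] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16:1462–1505, 2006.

[3] Y.F. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16:116–154, 2010.

[4] Y. Bai, G.O. Roberts, and J.S. Rosenthal. On the containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.*, 21:1–54, 2011. Numbering follows the version of July 2010.

[5] M. Benaïm. Stochastic persistence. arXiv:1806.08450, 2018.

[6] A. Brown and J.S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, 2024.

[7] C. Chimisov, K. Łatuszyński, and G.O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

[8] A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

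[9] R.V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G.O. Roberts, and J.S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.*, 25:3592–3623, 2015.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] G. Fort, S. Meyn, É. Moulines, and P. Priouret. The ODE method for stability of skip-free Markov chains with applications to MCMC. *Ann. Appl. Probab.*, 18:664–707, 2008.

[12] G. Fort, É. Moulines, and P. Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.*, 39:3262–3289, 2011.

[13] H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

[14] S.F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stoch. Process. Appl.*, 85:341–361, 2000.

[15] P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

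[16] K. Łatuszyński, G.O. Roberts, and J.S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23:66–98, 2013.

[17] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[18] S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.

[19] G.O. Roberts and J.S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44:458–475, 2007.

[20] G.O. Roberts and J.S. Rosenthal. Examples of adaptive MCMC. *J. Comput. Graph. Statist.*, 18:349–367, 2009.

[21] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[22] E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 20:2178–2203, 2010.

[23] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.*, 22:1701–1762, 1994.

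[24] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
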